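# Accelerated Gradient Descent Can Be Unstable Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attia and Koren (2021) showed that Nesterov's accelerated gradient method can amplify a perturbation exponentially on a smooth convex objective. Their objective is fitted to one initial point, one step size and one perturbation size. We show that none of this fitting is needed. There is a *single* convex, smooth and Lipschitz function on the plane, with a unique minimizer, on which the method is exponentially unstable for *almost every* initial point and *almost every* step size, at all large times. Likewise, for one fixed loss and data distribution, a typical i.i.d. sample is unstable under the replacement of any one of its examples. We also show that "almost every initial point" cannot be improved to "every", and that the objective cannot be twice continuously differentiable.

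## 1 Introduction

An algorithm that reacts mildly to the replacement of a training example generalizes well (Bousquet and Elisseeff, 2002). For gradient descent on smooth convex losses, the effect of a replacement after $T$ steps on $n$ examples is $O(T/n)$ (Hardt et al., 2016). Chen et al. (2018) obtained $O(T^2/n)$ for Nesterov's accelerated gradient method (NAG) on quadratics, and conjectured this bound in general. Attia and Koren (2021) refuted the conjecture. They proved that the worst case is $e^{\Theta(T)}/n$, and that an $\epsilon$-change of the initial point can grow to $e^{\Theta(T)}\epsilon$.

Their example is built by watching two specific runs and inserting curvature exactly where those runs are about to land. The first curved interval has length $\epsilon$. The argument therefore says nothing once the initial point or the step size is moved slightly, and each $\epsilon$ requires a new function.

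This leaves room for an optimistic interpretation: on any fixed objective, exponential instability might be confined to exceptional runs. Random initialization or a random step size would then remove it, and a version of the conjecture would survive for typical runs. We show that this interpretation is false.

### 1.1 Our Results

We normalize the smoothness and Lipschitz constants to $1$, so that the step size $\eta$ ranges over $(0,1]$.

Our main result (Theorem 1) gives one convex function on $\mathbb R^2$ such that, for almost every $\eta$ and $x_0$, the initialization stability of NAG is at least
$$\min\{e^{c\eta T}\epsilon,\;T^{-C}\}\qquad\text{for all large $T$ and all $\epsilon>0$.}$$
Here $c$ and $C$ are universal. Every run converges at the accelerated rate, yet almost every run has a positive Lyapunov exponent. The exponent has the same order as in the fitted example of Attia and Koren.

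Theorem 10 is the counterpart for uniform stability. It uses one loss for all $n$ and covers typical i.i.d. samples.

On a fixed objective with a minimizer, the separation that typical pairs of runs reach must shrink with the perturbation (Proposition 2). If the objective may depend on a time scale $\tau$, we obtain more. For any prescribed distribution of $(\eta,x_0)$, an exponentially small perturbation leads, with high probability, to a *permanent* separation of $\tau^{1-o(1)}$ (Theorem 11).

| Result | Objective depends on | Holds for | Separation reached |
|---|---|---|---|
| Attia and Koren (2021) | $\eta,\ x_0,\ \epsilon$ | that one pair of runs | $\Omega(1)$ |
| **Theorem 1** | **nothing** | **almost every $(\eta,x_0)$, all small $\epsilon$** | $1/\mathrm{polylog}(1/\epsilon)$ |
| **Theorem 11** | $\tau$ and the law of $(\eta,x_0)$ | **a $1-o(1)$ fraction of $(\eta,x_0)$** | $\tau^{1-o(1)}$, with $\epsilon=e^{-\Theta(\tau)}$ |

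*Table 1: Instability of NAG under an $\epsilon$-perturbation of the initial point. For fixed $\eta$, each separation is reached in $O(\log(1/\epsilon))$ steps.*

### 1.2 Overview of Main Ideas and Techniques

**Why random curvature is unstable:** In one dimension, the difference between two runs satisfies
$$\Delta_{t+1}=(1-\eta h_t)\big(\Delta_t+\gamma_t(\Delta_t-\Delta_{t-1})\big),$$
where $h_t$ is the curvature between the two query points and $\gamma_t\to1$. For constant $h_t=p$ this is a damped oscillator. Attia and Koren excite the recursion with carefully timed curvatures. We use i.i.d. curvatures of small mean $p$, which need no timing. Damping acts at rate $\Theta(\eta p)$, while the fluctuations amplify at rate $\Theta(\eta\operatorname{Var}(h_t)/p)$. Both rates are linear in $\eta$, so one distribution with $\operatorname{Var}(h_t)\gg p^2$ is unstable for all step sizes at once.

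**How a fixed function supplies independent curvatures:** Adding a fine periodic ripple with a random phase to $ps^2/2$ makes the curvature at any given point random, while barely changing the gradient. To obtain a new sample at each step, we use a second coordinate $u$ as a clock. We cut the plane into strips that accumulate at $u=0$ and give each strip an independent ripple. A flat potential proportional to $u^8$ drives the clock, and its curvature keeps the function convex where the ripples are joined.

**Why every run keeps meeting new strips:** A clock that oscillated forever could reuse its randomness. We exclude this with a discrete version of Pohozaev's identity. For every step size and every initial point off the axis, the clock eventually moves monotonically and skips many strips per step.

**From initialization stability to uniform stability:** Each example adds a linear tilt to the objective. Replacing an example then adds a forcing term of order $1/n$ to the recursion above, and the forcing is amplified at the same rate.

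### 1.3 Discussion and Additional Related Work

Besides Attia and Koren (2021), two earlier examples are close in spirit. Yuan and Ma (2020) show instability of the strongly convex version of NAG from chosen initial points. Bolte et al. (2022) show that automatic differentiation of the heavy ball method can diverge at a particular parameter value. Both concern selected runs. Stability can be recovered by changing the algorithm through regularization (Attia and Koren, 2022; Zhang et al., 2023).

Curvature that is random because of minibatch sampling is known to destabilize momentum (Assran and Rabbat, 2020; Andreyev et al., 2026). In our setting the gradients are exact and every run converges.

The growth of random matrix products goes back to Furstenberg (1963). Our Lemma 7 adapts the weak-disorder expansion for random Schrödinger operators (Pastur and Figotin, 1992), combined with a negative-moment Lyapunov function in the manner of Baxendale and Stroock (1988). Random phases are a familiar source of chaos in fluid mixing (Pierrehumbert, 1994). The quantity used in Lemma 4 is modeled on Pohozaev (1965). Our contribution is to realize these random products inside one convex function, for almost all runs simultaneously.

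For $\eta=\Theta(1)$ our exponent is optimal up to a constant, by the upper bound $\epsilon+\eta\epsilon3^{T-1}$ of Attia and Koren (2021). We do not determine the best almost-everywhere exponent as $\eta\to0$, or whether Theorem 1 holds in one dimension. The constant $C=151$ in our proof is not optimized.

## 2 Preliminaries

A function is $1$-smooth if its gradient is $1$-Lipschitz. Results for $\beta$-smooth, $G$-Lipschitz functions follow by passing to $(G^2/\beta)f(\beta x/G)$. This replaces $\eta$ by $\eta\beta$ and measures distances in units of $G/\beta$.

"Almost every $(\eta,x_0)$" refers to the product of Lebesgue measure in $x_0$ with the following measure on $(0,1]$: Lebesgue measure plus a unit mass at each rational. Our statements thus also cover *every* rational step size, including $\eta=1$.

### 2.1 Nesterov Accelerated Gradient Method

On an objective $F$, NAG (Nesterov, 1983) starts from $y_0=x_0$ and iterates
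$$x_{t+1}=y_t-\eta\nabla F(y_t),\qquad y_t=x_t+\gamma_t(x_t-x_{t-1}),\qquad \gamma_t=\tfrac{t-1}{t+2}.$$
Put $w_t=t(t+1)(t+2)$ and $\hat x_t=x_t+\frac{t-1}2(x_t-x_{t-1})$. Direct substitution gives, for $t\ge1$,
$$w_t(x_{t+1}-x_t)=w_{t-1}(x_t-x_{t-1})-\eta w_t\nabla F(y_t),\tag{1}$$
$$\hat x_{t+1}=\hat x_t-\tfrac{\eta(t+2)}2\nabla F(y_t),\qquad y_t=\frac{tx_t+2\hat x_t}{t+2},\qquad x_{t+1}=\frac{tx_t+2\hat x_{t+1}}{t+2}.\tag{2}$$

Let $F$ be convex and $1$-smooth with a minimizer $x^\star$, and let $\eta\le1$. The classical analysis shows that $\hat x_t$, and hence $x_t$ and $y_t$, stay within $\|x_0-x^\star\|$ of $x^\star$. It also gives
$$F(x_t)-F(x^\star)\le\frac{2\|x_0-x^\star\|^2}{\eta t^2},\qquad \|x_t-x_{t-1}\|=O(1/t);\tag{3}$$
see, e.g., Jang and Ryu (2025, Lemma 3.2).

We use two elementary facts about linear recursions. First, if matrices $M_t$ converge to a matrix of spectral radius less than $r$, then in a suitable norm $\|M_t\|\le r$ for all large $t$. Second, for constant curvature $h\in[0,1]$, the step matrices of NAG converge to a matrix of spectral radius $\sqrt{1-\eta h}$.

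### 2.2 Algorithmic Stability

We use the definitions of Attia and Koren (2021).

**Uniform stability.** Full-batch NAG runs from $x_0$ on $\frac1n\sum_i\ell(x;z_i)$, where $S=(z_1,\dots,z_n)$ is the sample. We write $\delta^{\rm unif}_T(n)$ for the supremum of $|\ell(x_T;z)-\ell(\tilde x_T;z)|$ over all $z$ and all pairs of runs whose samples differ in one example.

**Initialization stability.** For a fixed objective,
$$\delta^{\rm init}_T(x_0,\epsilon)=\sup\{\|\tilde x_T-x_T\|:\|\tilde x_0-x_0\|\le\epsilon\}.$$

## 3 Initialization Stability of NAG

**Theorem 1.** *There are universal constants $c,C>0$ and a convex, $1$-smooth, $1$-Lipschitz function on $\mathbb R^2$ with a unique minimizer such that, for almost every $(\eta,x_0)$:*

*(i) for all sufficiently large $T$ and all $\epsilon>0$,*
$$\delta^{\rm init}_T(x_0,\epsilon)\ge\min\{e^{c\eta T}\epsilon,\ T^{-C}\};$$

*(ii) for all sufficiently small $\epsilon>0$, the runs from $x_0$ and $x_0+(0,\epsilon)$ are at distance at least $(\log\frac1\epsilon)^{-C}$ at some time $T\le\frac1{c\eta}\log\frac1\epsilon$.*

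The thresholds for $T$ and $\epsilon$ depend only on $(\eta,x_0)$. Letting $\epsilon\to0$ in (i) shows that $\|\partial x_T/\partial x_0\|\ge e^{c\eta T}$ for all large $T$, almost everywhere. The next proposition rules out three strengthenings: all initial points, a constant separation in (ii), and a $C^2$ objective.

**Proposition 2.** *Let $F$ be convex and $1$-smooth on $\mathbb R^d$ with a minimizer $x^\star$, and let $\eta\le1$.*

*(i) $\delta^{\rm init}_T(x^\star,\epsilon)\le\epsilon$ for all $T$ and $\epsilon$.*

*(ii) For each vector $e$, the function $x_0\mapsto\sup_T\|x_T(x_0+\epsilon e)-x_T(x_0)\|$ tends to $0$ in measure on bounded sets as $\epsilon\to0$.*

*(iii) If $F\in C^2$, then $\|\partial x_T/\partial x_0\|\le e^{o(T)}$ at every $x_0$.*

**Construction.** We denote points of the plane by $(u,s)$, and write $x_t=(a_t,b_t)$ and $y_t=(u_t,s_t)$. Fix a universal constant $0<p\le10^{-3}$, small enough for Lemma 7 below. We need three functions of one variable.

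- $H$ is the Huber function with $H(0)=H'(0)=0$, $H''=p$ on $[-3,3]$ and $H''=0$ elsewhere.
- $\chi(r)$ equals $0$ for $r\le0$, $3r^2-2r^3$ on $[0,1]$, and $1$ for $r\ge1$. Thus $|\chi'|\le3/2$ and $|\chi''|\le6$.
- $\varphi$ is the $1$-periodic $C^1$ function with $\varphi(0)=0$, $\varphi''=99$ on $(0,\frac1{100})$ and $\varphi''=-1$ on $(\frac1{100},1)$. Thus $|\varphi'|\le1/2$ and $|\varphi|\le1$.

Suppose we are given consecutive intervals $I_k$, called *cells*, together with lengths $d_k\le|I_k|/10$ and scales $\rho_k\le1/10$. Put $\bar\rho_k=\max\{\rho_k,\rho_{k+1}\}$. Draw the following, all independently:

- amplitudes $A_k$, uniform on $[\frac14,\frac12]$;
- phases $\xi_k$, uniform on $[0,1]$;
- intervals $J_k$ of length $d_k$, called *seams*, with midpoint uniform in the middle third of $I_k$.

The $k$th *tile* is
$$\varphi_k(s)=pA_k\rho_k^2\,\varphi(s/\rho_k+\xi_k)\,\chi(3-|s|),$$
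except that the first tile, and the last if there is one, are set to zero. For $u\in I_k$ define
$$W(u,s)=(1-\chi_k(u))\varphi_k(s)+\chi_k(u)\varphi_{k+1}(s).$$
Here $\chi_k$ is $\chi$ rescaled to pass from $0$ to $1$ across $J_k$, in the direction of increasing cell index. Outside the cells, $W=0$.

For Theorem 1, take
$$I_k=\{u>0:k\le u^{-12}<k+1\},\qquad d_k=k^{-4},\qquad\rho_k=k^{-5}\qquad(k\ge10).$$
This is admissible because $|I_k|\ge(k+1)^{-13/12}/12$. Extend $W$ evenly in $u$, identifying each cell with its mirror image. Let $\psi(u)=pu^8$ on $[-1,1]$, continued affinely as a $C^1$ function, and define
$$f_\mu(u,s)=\psi(u)+H(s)+W(u,s)-p\mu s.$$
We regard a run as a function of $\lambda=(a_0,b_0,\mu)$. The objective in Theorem 1 will be $f_\mu$ for one realization and one $\mu\in(-1,1)$.

**Analysis.** Unless stated otherwise, constants in asymptotic notation may depend on $\eta$, $\lambda$ and the realization. The first two lemmas hold for every realization.

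**Lemma 3.** *For any admissible cells, over $I_k$ we have*
$$|W|\le\tfrac12p\bar\rho_k^2,\qquad|\partial_sW|\le\tfrac12p\bar\rho_k,\qquad|\partial_uW|\le\tfrac32p\bar\rho_k^2/d_k.$$
*If $\psi$ is any smooth convex function with $\psi''\ge15p(\bar\rho_k/d_k)^2$ on each $I_k$, then the Hessian of $\psi+H+W$ is almost everywhere positive semidefinite, with trace at most $2\psi''+51p$.*

*For $|\mu|\le1$, the function $f_\mu$ is convex, $1$-smooth and $1$-Lipschitz, with unique minimizer $(0,\mu)$. It satisfies $f_\mu-\min f_\mu\ge\psi(u)/2$ and $|\partial_uW|\le\min\{3p|u|^{72},p|u|^7\}$.*

The next lemma controls the clock. Let $k_t=\lfloor|u_t|^{-12}\rfloor$ be the index of the cell visited at step $t$.

**Lemma 4.** *If $\eta\in(0,1]$, $|\mu|\le1$ and $a_0\ne0$, then $s_t\to\mu$ and*
$$k_{t+1}-k_t\to\infty,\qquad k_t=\Omega(t^3),\qquad k_t=O(t^{24}).$$

Let $X=A\varphi''(\xi)$, with $A$ and $\xi$ distributed as above. This variable has a bounded density, and
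$$-\tfrac12\le X\le50,\qquad\mathbb EX=0,\qquad\sigma^2:=\mathbb EX^2=\tfrac7{48}\cdot99=\tfrac{231}{16}.$$
The curvatures met by a run are eventually independent copies of $p(1+X)$, in the following sense.

**Lemma 5.** *Fix $\eta$ and $\lambda$ as in Lemma 4. On an extension of the probability space there are a filtration $(\mathcal F_t)$ and i.i.d. copies $h_t$ of $p(1+X)$ with the following properties.*

*(i) $\mathcal F_t$ determines the seams and tiles of the cells visited before step $t$, and is independent of $(h_j)_{j\ge t}$.*

*(ii) Almost surely, for all large $t$, on the square of half-side $k_t^{-6}$ centered at $y_t$, the function $f_\mu$ equals $\psi(u)$ plus a quadratic in $s$ with second derivative $h_t$.*

We also need the early steps not to erase the perturbation.

**Lemma 6.** *Fix $\eta$. For almost every $\lambda\in\mathbb R^2\times(-1,1)$, the following holds almost surely for all $t\ge1$. The iterate $x_t$ is differentiable at $\lambda$, its derivative is determined by $\mathcal F_t$, and $\partial(b_t,b_{t-1})/\partial b_0\ne0$.*

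Now set $\omega=\sqrt{\eta p}$ and $\kappa=\omega^2/4$, and fix an integer $t_0\ge3/\omega^3$. For i.i.d. copies $h_t$ of $p(1+X)$, consider
$$\Delta_{t+1}=(1-\eta h_t)\big(\Delta_t+\gamma_t(\Delta_t-\Delta_{t-1})\big)+\nu,\qquad t\ge t_0.\tag{4}$$
A solution has *states* $Z_t=(\Delta_t,(\Delta_t-\Delta_{t-1})/\omega)$ and *data* $v=(Z_{t_0},\nu)\in\mathbb R^3$.

**Lemma 7.** *Let $P_t$ be the states of a solution with $\nu=0$ and deterministic $P_{t_0}\neq0$, and put*
$$R_t=\sum_{j=t_0}^te^{\kappa(t-j)}\frac{\|P_j\|}{\|P_t\|}.$$
*Then $\frac12\le\|P_{t+1}\|/\|P_t\|\le2$. For a constant $C_\eta$ depending only on $\eta$, all $t\ge t_0+2$ and all $\delta>0$,*
$$\mathbb ER_t\le C_\eta,\qquad\Pr\big(|P_t^{(i)}|\le\delta\|P_t\|\big)\le C_\eta\delta\quad(i=1,2),$$
*where $P_t^{(i)}$ is the $i$th coordinate of $P_t$.*

**Lemma 8.** *Let $P_t$ be as in Lemma 7. Almost surely, $R_t\le t^2$ and $|P_t^{(1)}|\ge t^{-2}\|P_t\|$ for all large $t$. Almost surely there is also a linear functional $\alpha$ such that, uniformly over all solutions of (4),*
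$$Z_t=\alpha(v)P_t+O(t^4\|v\|).$$
*For each fixed $v\ne0$, we have $\alpha(v)\neq0$ almost surely.*

The proofs of Proposition 2 and Lemmas 3–8 are in Appendix A. We combine the lemmas into one statement that also serves Section 4.

Set $c=p/8$ and $C=151$. Call $\lambda$ *unstable* if the following hold for both $e=(0,1,0)$ and $e=(0,0,1)$.

- **(U1)** For all large $T$ and all $\epsilon>0$, some $\epsilon'\in[0,\epsilon]$ satisfies $|b_T(\lambda+\epsilon'e)-b_T(\lambda)|\ge\min\{e^{c\eta T}\epsilon,T^{-C}\}$.
- **(U2)** For all small $\epsilon\ne0$, some $T\le\frac1{c\eta}\log\frac1{|\epsilon|}$ satisfies $|b_T(\lambda+\epsilon e)-b_T(\lambda)|\ge(\log\frac1{|\epsilon|})^{-C}$.

**Lemma 9.** *For each $\eta\in(0,1]$, almost every $\lambda\in\mathbb R^2\times(-1,1)$ is almost surely unstable.*

**Proof.** Fix $e$, and fix $\lambda$ as in Lemma 6 with $a_0\neq0$. Let $\Delta_t=b_t(\lambda+\epsilon e)-b_t(\lambda)$. Put $\nu=0$ if $e$ perturbs $b_0$, and $\nu=\eta p\epsilon$ if it perturbs $\mu$.

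For each integer $t_0\ge3/\omega^3$, Lemma 6 shows that the corresponding data at time $t_0$ are $v(\epsilon)=\epsilon v+o(\epsilon)$, where $v\ne0$ is determined by $\mathcal F_{t_0}$. Apply Lemma 8 with $P_{t_0}=(1,0)$ and the curvatures of Lemma 5. By independence, $\alpha(v)\ne0$ almost surely. These conclusions hold simultaneously for all $t_0$, so we may choose $t_0$ such that Lemma 5(ii) holds from $t_0$ on.

Let $\Lambda_T=\|P_T\|/T^3$. Since $R_T\le T^2$ and $c\eta=\kappa/2$, for large $T$ we have $\Lambda_T\ge e^{c\eta T}$. Also $\Lambda_{T+1}\le2\Lambda_T$. We claim that, for large $T$,
$$|\Delta_T|\ge\Lambda_T|\epsilon|\qquad\text{whenever}\quad\Lambda_T|\epsilon|\le T^{-150}.\tag{5}$$

Let $Z_t$ solve (4) with data $v(\epsilon)$. By Lemma 8, for $t_0\le t\le T$,
$$\|Z_t\|=O(|\epsilon|\,\|P_t\|)=O(|\epsilon|\,T^2\|P_T\|)=O(T^{-145}).$$
By Lemma 4, the squares in Lemma 5 have half-side $\Omega(T^{-144})$ at these times.

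As long as the perturbed query points stay in the squares, the two coordinates decouple. The difference of the second coordinates then solves (4) exactly. The difference of the first coordinates solves the same recursion with $\nu=0$ and with curvatures bounded by the supremum of $\psi''$ over the square, which tends to zero. By the facts in Section 2.1, this difference is at most $e^{o(T)}|\epsilon|\le e^{o(T)-c\eta T}$. Both differences are $o(T^{-144})$, so by induction the perturbed query points stay in the squares through time $T$. Hence
$$|\Delta_T|\ge\tfrac12|\alpha(v)|\,|\epsilon|\,T^{-2}\|P_T\|-O(T^4|\epsilon|)\ge\Lambda_T|\epsilon|,$$
which proves (5).

For (U1), take $\epsilon'=\min\{\epsilon,T^{-150}/\Lambda_T\}$. For (U2), take the largest $T$ with $\Lambda_T|\epsilon|\le T^{-150}$. It tends to infinity as $\epsilon\to0$, and it satisfies $e^{c\eta T}\le1/|\epsilon|$. By (5) and maximality,
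$$|\Delta_T|\ge\tfrac12\Lambda_{T+1}|\epsilon|>\tfrac12(T+1)^{-150}\ge\big(\log\tfrac1{|\epsilon|}\big)^{-151}$$
for small $\epsilon$. ∎

**Proof of Theorem 1.** By Lemma 9 and Fubini's theorem, there is a realization for which $(x_0,\mu)$ is unstable for almost every $(\eta,x_0,\mu)$ with $|\mu|<1$. Fix it. By Fubini's theorem again, a single $\mu$ works for almost every $(\eta,x_0)$. The function $f_\mu$ has the required regularity by Lemma 3. Statements (i) and (ii) follow from (U1) and (U2) with $e=(0,1,0)$. ∎

## 4 Uniform Stability of NAG

**Theorem 10.** *There are a loss $\ell(x;z)$ on $\mathbb R^2\times[-1,1]$, convex, $1$-smooth and $1$-Lipschitz in $x$, and a distribution $\mathcal D$ on $[-1,1]$ such that, for almost every $(\eta,x_0)$:*

*(i) for all sufficiently large $T$ and all $n\ge1$,*
$$\delta^{\rm unif}_T(n)\ge c\min\{e^{c\eta T}/n,\ T^{-C}\};$$

*(ii) with probability tending to $1$ as $n\to\infty$, a sample $S\sim\mathcal D^n$ has the following property. For every $i$ and every replacement $z'$ of $z_i$ with $|z'-z_i|\ge1/n$, there is a time $T\le\frac{2}{c\eta}\log n$ at which the two runs satisfy*
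$$\sup_z|\ell(x_T;z)-\ell(\tilde x_T;z)|\ge c\,(2\log n)^{-C}.$$

A bound of the form $\mathrm{poly}(T)/n$ would make the last quantity $n^{-1+o(1)}$. Thus such a bound fails even for a typical sample, initial point and step size.

**Construction.** Keep the realization fixed in the proof of Theorem 1, and let $\ell(x;z)=f_z(x)$. The empirical risk is then $f_{\mu_S}$, where $\mu_S$ is the sample mean. Let $\mathcal D$ be uniform on $[m-\frac12,m+\frac12]$, for a number $m\in(-\frac12,\frac12)$ chosen below.

**Analysis.** Replacing $z_i$ by $z'$ changes $\mu_S$ by $(z'-z_i)/n$. Comparing the test examples $z=1$ and $z=-1$ gives
$$\sup_z|\ell(x_T;z)-\ell(\tilde x_T;z)|\ge p\,|b_T-\tilde b_T|.\tag{6}$$

**Proof of Theorem 10.** For almost every $(\eta,x_0)$, the point $(x_0,\mu)$ is unstable for almost every $\mu\in(-1,1)$.

For (i), pick such a $\mu<0$ and let $S=(\mu,\dots,\mu)$. Apply (U1) with $e=(0,0,1)$ and $\epsilon=1/n$, and replace one example by $\mu+n\epsilon'\in[-1,1]$. Then (6) gives the bound.

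For (ii), let $B_N$, for $N\ge2$, be the closed set of those $\mu$ for which the conclusion of (U2), with $e=(0,0,1)$, holds for all $0<|\epsilon|\le1/N$. These sets cover almost all of $(-1,1)$. By Lebesgue's density theorem, almost every $m$ is a density point of some $B_N$. By Fubini's theorem, we can fix one $m$ that has this property for almost every $(\eta,x_0)$.

For such a pair and the corresponding $N$, the complement of $\sqrt n(B_N-m)$ has measure tending to zero in every bounded interval. Since $\mathcal D$ has a density and finite variance, $\sqrt n(\mu_S-m)$ converges to a Gaussian in total variation (Prokhorov, 1952). Hence $\Pr(\mu_S\in B_N)\to1$.

Each permitted replacement changes $\mu_S$ by some $\epsilon$ with $n^{-2}\le|\epsilon|\le2/n$. For $n\ge2N$, the definition of $B_N$ and (6) finish the proof. ∎

## 5 Permanent Separation

We now let the objective depend on a time scale. It is still chosen before the step size and the initial point are drawn.

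**Theorem 11.** *Let $\pi$ be any probability distribution on $(0,1]\times\mathbb R^2$. For each large integer $\tau$ there is a convex, $1$-smooth, $1$-Lipschitz function on $\mathbb R^2$ that attains its minimum, such that the following holds with probability tending to $1$ as $\tau\to\infty$. For $(\eta,x_0)\sim\pi$ and $T=\tau/\sqrt\eta$,*
$$\delta^{\rm init}_t\big(x_0,e^{-c\eta T}\big)\ge\frac{\tau}{\log^8\tau}\qquad\text{for all }t\ge10T.$$

**Construction.** Write $L=\log\tau$. We build $W$ as in Section 3 from the following cells, ordered from left to right.

- Unit intervals cover $[\tau,\tau^2]$. They have $d_k=\tau^{-2}$, and the tiles they use, called *fine*, have scale $\tau^{-4}$.
- These are followed by $\lceil2\tau^{1/8}L^2\rceil$ cells of length $\tau^{7/8}$, with $d_k=\tau^{3/4}$. The remaining tiles, called *coarse*, have scale $1/L$.

Let $\psi$ be a $C^1$ function with slope $-1/2$ to the left of $\tau$, with $\psi''=(\bar\rho_k/d_k)^2$ on $I_k$, and with $\psi''=0$ elsewhere. Put $F=\psi+H+W$.

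Like Attia and Koren, we end the function with a plateau. Draw $u^*$ uniformly from $\tau^2+\tau L^2+[0,\tau]$, independently of everything else. Let $\Phi$ satisfy $\Phi'(r)=\min\{1,\max\{0,1+r\}\}$. The objective is
$$f=\Phi\big(F-\psi(u^*)\big).$$

**Analysis.** The fine tiles amplify the perturbation exponentially, and the coarse tiles let it grow to a velocity difference of $1/\mathrm{polylog}\,\tau$. On the plateau, momentum turns this into a distance of $\tau/\mathrm{polylog}\,\tau$. The proof is in Appendix B.

## References

- A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio, P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
- M. Assran, M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. ICML, 2020.
- A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
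- A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
- P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 1988.
- J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. NeurIPS, 2022.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 1963.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513, 2025.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
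- L. Pastur, A. Figotin. *Spectra of Random and Almost-Periodic Operators*. Springer, 1992.
- R. Pierrehumbert. Tracer microstructure in the large-eddy dominated regime. *Chaos Solitons Fractals*, 1994.
- S. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Math. Dokl.*, 1965.
- Yu. Prokhorov. A local theorem for densities. *Dokl. Akad. Nauk SSSR*, 1952.
- H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.
- L. Zhang, J. Yang, A. Karbasi, N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS, 2023.

## A Proofs for Section 3

### A.1 Proof of Proposition 2

Part (i) holds because the iterates stay within $\|x_0-x^\star\|$ of $x^\star$. For the other parts we use Theorem 3.5 of Jang and Ryu (2025): under the present hypotheses, $x_t$ and $y_t$ converge to a common minimizer $x_\infty$, from every initial point.

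For (ii), take a ball containing a neighborhood of the given bounded set, and let $\delta>0$. By Egorov's theorem, the continuous maps $x_T(\cdot)$ converge uniformly on a compact subset $K$ that misses at most measure $\delta$ of the ball. They are therefore uniformly equicontinuous on $K$. For small $\epsilon$, both $x_0$ and $x_0+\epsilon e$ lie in $K$, except for a set of $x_0$ of measure at most $2\delta$. Since $\delta$ is arbitrary, (ii) follows.

For (iii), note that $\nabla^2F(y_t)\to\nabla^2F(x_\infty)$. The linearized step matrices thus converge to a matrix of spectral radius at most $1$, and their products grow subexponentially. ∎

### A.2 Proof of Lemma 3

Since $A_k\le1/2$ and $\rho_k\le1/10$, the product rule gives
$$|\varphi_k|\le\tfrac12p\rho_k^2,\qquad|\varphi_k'|\le\tfrac12p\rho_k,\qquad-\tfrac34p\le\varphi_k''\le50p.$$
The three bounds on $W$ follow. With $r=\bar\rho_k/d_k$, we also get $|\partial_{uu}W|\le6pr^2$ and $|\partial_{us}W|\le\frac32pr$ over $I_k$.

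For $|s|<3$, the diagonal entries of the Hessian of $\psi+H+W$ are therefore at least $9pr^2$ and $p/4$. Their product is at least the square of the off-diagonal entry, and their sum is at most $2\psi''+51p$. For $|s|\ge3$, and outside the cells, $W=0$.

Now consider $f_\mu$. Off the axis $u=0$ its gradient is locally Lipschitz, because adjacent cells use the same tile near their common boundary. On $I_k$ we have $k\ge\frac{10}{11}|u|^{-12}$ and $|u|^{12}\le\frac1{10}$. Hence
$$|W|\le2p|u|^{120}\le\psi(u)/2,\qquad|\partial_uW|\le3p|u|^{72}\le p|u|^7,\qquad|\partial_sW|\le p|u|^{60}.$$
In particular, $f_\mu$ is $C^1$ across the axis.

On $I_k$ we also have $\psi''\ge56p(k+1)^{-1/2}\ge15pk^{-2}$. So the gradient is monotone and $163p$-Lipschitz on each open half-plane, and by continuity on the whole plane. Its norm is at most $14p$.

Finally, $\psi+W\ge\psi/2$, with equality at $u=0$, and $H(s)-p\mu s$ has the unique minimizer $\mu$. This gives the remaining claims. ∎

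### A.3 Proof of Lemma 4

Write $\dot a_t=a_{t+1}-a_t$ and $g_t=\partial_uf_\mu(y_t)$. By (3) and Lemma 3,
$$s_t\to\mu,\qquad a_t=O(t^{-1/4}),\qquad u_t=a_t+O(1/t),\qquad g_t=\psi'(u_t)+O(t^{-18}).$$
Moreover, $g_t=c_tu_t$ with $0\le c_t\le9p\min\{1,u_t^6\}$, and $c_t>0$ when $u_t\ne0$. In particular,
$$a_{t+1}=(1-\eta c_t)u_t.\tag{7}$$
By (7), $a_1\neq0$, and for $t\geq2$ the equalities $a_{t+1}=a_t=0$ force $a_{t-1}=0$. So no two consecutive terms vanish.

**Step 1: a Pohozaev inequality.** Convexity and smoothness of $\psi$ give
$$\psi(a_{t+1})-\psi(a_t)\le\psi'(u_t)\dot a_t+\tfrac12\eta^2g_t^2.$$
Since $\gamma_t\dot a_{t-1}=\dot a_t+\eta g_t$ and $\eta\le1$, it follows that
$$2\eta\psi(a_{t+1})+\dot a_t^2\le2\eta\psi(a_t)+\gamma_t^2\dot a_{t-1}^2+O(t^{-18}).\tag{8}$$
Define
$$\Pi_t=w_t\Big[(t+2)\big(2\eta\psi(a_{t+1})+\dot a_t^2\big)+2a_t\dot a_t\Big].$$
By (1),
$$2w_ta_t\dot a_t=2w_{t-1}a_{t-1}\dot a_{t-1}+2w_{t-1}\dot a_{t-1}^2-2\eta w_tg_ta_t.$$
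We also have $(t+2)w_t\gamma_t^2=(t-1)w_{t-1}$ and $(t+2)w_t-(t+1)w_{t-1}\le4w_t$. When these are combined with (8), the terms in $\dot a_{t-1}^2$ cancel, leaving
$$\Pi_t-\Pi_{t-1}\le2\eta w_t\big(4\psi(a_t)-g_ta_t\big)+O(t^{-14}).$$

Recall that $a\psi'(a)=8\psi(a)$ near $0$. For large $t$ and a large enough constant $K$, the condition $|a_t|\ge K/t$ implies $a_t\psi'(u_t)\ge5\psi(a_t)$. If instead $|a_t|<K/t$, both sides are $O(t^{-8})$. Therefore
$$\Pi_t-\Pi_{t-1}\le-2\eta w_t\psi(a_t)+O(t^{-5}).\tag{9}$$

**Step 2: $a_t$ eventually has one strict sign.** Suppose first that $\sum w_t\psi(a_t)=\infty$. By (9), $\Pi_t<0$ for large $t$, so $(t+2)\dot a_t^2+2a_t\dot a_t<0$. This gives $|\dot a_t|<2|a_t|/(t+2)$, and the sign is preserved.

Suppose instead that the sum is finite. Then $a_t=O(t^{-3/8})$, so $c_t=O(t^{-9/4})$. If the claim failed, there would be arbitrarily large $t$ with $a_t\ne0$ and $a_{t-1}a_t\le0$. Say $a_t>0$, the other case being symmetric. The first coordinate of $\hat x_t$ then satisfies $\hat a_t\ge a_t$.

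We show that, for large $t$, the condition $\hat a_t\ge a_t/2>0$ persists, which is a contradiction. Under this condition, (2) gives $0<u_t\le2\hat a_t$, and so
$$\hat a_{t+1}\ge\big(1-O(t^{-5/4})\big)\hat a_t\ge\frac t{t+1}\cdot\frac{a_t}2.$$
By the last identity in (2), this yields $\hat a_{t+1}\ge a_{t+1}/2>0$.

**Step 3: the speed of the clock.** By symmetry, assume $a_t>0$ for large $t$. By (7), $u_t>0$ and $g_t>0$, so $w_t\dot a_t$ is eventually decreasing by (1). Since $a_t\to0$, it is negative at arbitrarily large times. Hence $-\dot a_t=\Omega(t^{-3})$, and summing gives $u_t\ge a_{t+1}=\Omega(t^{-2})$. Together with $u_t=O(t^{-1/4})$, this proves both bounds on $k_t$.

Finally, $u_t-u_{t+1}=\eta g_t-\gamma_{t+1}\dot a_t=\Omega(t^{-3})$, so
$$u_{t+1}^{-12}-u_t^{-12}\ge12u_t^{-13}(u_t-u_{t+1})=\Omega(t^{1/4}).\qquad∎$$

### A.4 Proof of Lemma 5

We expose the randomness as the run proceeds. When $|u_t|\in I_k$, reveal $J_k$, $(A_k,\xi_k)$ and $(A_{k+1},\xi_{k+1})$. Let $\mathcal F_t$ be generated by everything revealed before step $t$, including the auxiliary variables introduced below. It determines $y_t$. Given $\mathcal F_t$, the unrevealed variables are independent and keep their original laws.

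Call step $t$ *fresh* if $|s_t|\le3/2$, $11\le k_t<\infty$, and none of the variables just listed for $k=k_t$ was revealed earlier. Freshness is determined by $\mathcal F_t$. By Lemma 4, all large $t$ are fresh.

At a fresh step, let $j\in\{k,k+1\}$ index the tile on the same side of the midpoint of $J_k$ as $|u_t|$, and set
$$h_t=p\big(1+A_j\varphi''(s_t/\rho_j+\xi_j)\big).$$
At any other step, let $h_t$ be an auxiliary independent copy of $p(1+X)$. In both cases $h_t$ is $\mathcal F_{t+1}$-measurable and has the law of $p(1+X)$ given $\mathcal F_t$. So the sequence is i.i.d. and (i) holds.

The square in (ii) is too small to reach the seam of another cell, and at a fresh step it lies in $|s|\le2$. Thus (ii) can fail at a fresh step only if the square meets the seam $J_k$ or a breakpoint of $\varphi_j''$. Given $\mathcal F_t$, this has probability
$$O\Big(\frac{d_k+k^{-6}}{|I_k|}\Big)+O\Big(\frac{k^{-6}}{\rho_{k+1}}\Big)=O(1/k),$$
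with universal constants. These bounds are summable over the fresh steps, since $k_t=\Omega(t^3)$. The conditional Borel–Cantelli lemma gives (ii). ∎

### A.5 Proof of Lemma 6

Condition on all phases and seams. They partition the plane into countably many Borel pieces, with the axis $u=0$ split into pieces of its own. On each piece, $\nabla f_\mu$ is given by a polynomial in $u$, $s$, $\mu$ and at most two amplitudes. The partition does not depend on the amplitudes.

Fix a sequence of $t$ pieces, and run NAG formally, using the polynomial of the $j$th piece at the $j$th step. The formal iterates are polynomials in $\lambda$ and finitely many amplitudes.

When these amplitudes are set to zero, the contribution of $W$ vanishes. The formal derivatives $\partial b_j/\partial b_0$ then follow the recursion in (4) with $\nu=0$ and curvatures in $\{0,p\}$. The derivative at $j=1$ is nonzero, and the recursion is invertible for $j\ge2$. Hence the polynomial vector $\partial(b_t,b_{t-1})/\partial b_0$ is not identically zero, and it vanishes only on a null set of $\lambda$ and amplitudes. There are only countably many finite sequences of pieces.

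For each realization, the true iterates are Lipschitz in $\lambda$, and so differentiable almost everywhere. They equal the formal iterates on the set of $\lambda$ whose run visits the given pieces. Two locally Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Thus, almost everywhere, the true derivative is the formal derivative along the visited pieces, which is determined by $\mathcal F_t$. Fubini's theorem completes the proof. ∎

### A.6 Proof of Lemma 7

**Growth.** In this part all constants are universal. By homogeneity, consider a unit state $P=(q,r)=(\cos\theta,\sin\theta)$. Let $P'=(q',r')$ be the next state, and let $\theta'$ be its angle. Since $0\le1-\gamma_t\le\omega^3$,
$$q'=q+\omega r-\omega^2(1+X)q+O(\omega^3),$$
$$r'=r-\omega(1+X)q-\omega^2(1+X)r+O(\omega^3).$$
Consequently,
$$\|P'\|^2=1-2\omega Xqr+\omega^2\big[r^2+(1+X)^2q^2-2(1+X)\big]+O(\omega^3),$$
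$$\theta'=\theta-\omega-\omega Xq^2+O(\omega^2).$$
As $\omega\le\sqrt p$, we have $\frac12\le\|P'\|\le2$ for small $p$. Expanding the inverse square root gives $\|P'\|^{-1}=1+\omega Xqr+O(\omega^2)$ and
$$\mathbb E\|P'\|^{-1}=1+\omega^2D(\theta)+O(\omega^3),\qquad D(\theta)=\tfrac12-\tfrac12\sigma^2q^2+\tfrac32\sigma^2q^2r^2.$$
The average of $D$ over the circle is
$$\bar D=\tfrac12-\tfrac{\sigma^2}{16}=-\tfrac{103}{256}<-\tfrac25.$$

Let $Q$ be a trigonometric polynomial with $Q'=D-\bar D$. For any nonzero state $P$ with angle $\theta$, define
$$V(P)=\frac{1+\omega Q(\theta)}{\|P\|}.$$
Since $\mathbb EX=0$, we have $\mathbb E\big[Q(\theta')/\|P'\|\big]=Q(\theta)-\omega Q'(\theta)+O(\omega^2)$. Hence, if $p$ is small enough,
$$\mathbb EV(P')=1+\omega Q(\theta)+\omega^2\bar D+O(\omega^3)\le(1-\omega^2/3)\,V(P).$$
We may also assume $\omega|Q|\le1/3$. Iterating conditionally on $P_j$ gives
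$$\mathbb E\big[\|P_j\|/\|P_t\|\big]\le2e^{-\omega^2(t-j)/3}.$$
As $\kappa=\omega^2/4$, summing over $j$ bounds $\mathbb ER_t$.

**Anti-concentration.** Constants may now depend on $\eta$. Let $E_t=\Delta_t+\gamma_t(\Delta_t-\Delta_{t-1})$, so that $\|(E_t,\Delta_t)\|=\Theta(\|P_t\|)$. Given the curvatures before step $t$, both
$$\Delta_{t+1}-\Delta_t=(1-\eta h_t)E_t-\Delta_t\quad\text{and}\quad E_{t+1}=(1+\gamma_{t+1})(1-\eta h_t)E_t-\gamma_{t+1}\Delta_t$$
have the form $K_0+K_1X$ with $\|(K_0,K_1)\|=\Theta(\|P_t\|)$.

Such a variable has absolute value at most $\delta\|(K_0,K_1)\|$ with probability $O(\delta)$. If $|K_1|\ge|K_0|/100$, this follows from the bounded density of $X$. Otherwise $|K_0+K_1X|\ge|K_0|/2$ always.

Since $|\Delta_{t+2}|\ge|E_{t+1}|/2$ and consecutive states have comparable norms, the bound follows for both coordinates. ∎

### A.7 Proof of Lemma 8

The bounds on $R_t$ and $P_t^{(1)}$ follow from Lemma 7, Markov's inequality and the Borel–Cantelli lemma. In particular, every solution with $\nu=0$ and a fixed nonzero initial state grows exponentially, almost surely.

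Write (4) as $Z_{t+1}=M_tZ_t+\nu(1,1/\omega)$, where $\det M_t=\gamma_t(1-\eta h_t)\in(0,1)$. Decompose $Z_t=\alpha_tP_t+N_t$ with $N_t\perp P_t$. We have
$$\|N_t\|\,\|P_t\|=|\det(P_t,Z_t)|,$$
$$|\det(P_{t+1},Z_{t+1})|\le|\det(P_t,Z_t)|+O(|\nu|\,\|P_{t+1}\|).$$
Thus $\|N_t\|=O(R_t\|v\|)=O(t^2\|v\|)$. Projecting the recursion onto $P_{t+1}$ gives $|\alpha_{t+1}-\alpha_t|=O(t^2\|v\|/\|P_t\|)$. So $\alpha_t$, which is linear in $v$, converges to a linear functional $\alpha(v)$. Moreover,
$$|\alpha(v)-\alpha_t|\,\|P_t\|=O\Big(\|v\|\sum_{j\ge t}j^2\frac{\|P_t\|}{\|P_j\|}\Big)=O\Big(\|v\|\sum_{j\ge t}j^4e^{-\kappa(j-t)}\Big)=O(t^4\|v\|).$$
This proves the expansion.

If $\alpha(v)=0$, then $Z_t$ grows at most polynomially. For fixed $v\ne0$ with $\nu=0$, this has probability zero by the first paragraph.

Suppose $\nu\ne0$, and let $j\ge t_0$ be the first time with $E_j\ne0$, in the notation of A.6. Whenever $E_t=0$ we have $\Delta_{t+1}=\nu$, regardless of $h_t$. Hence $j$ is deterministic and at most $t_0+2$. Changing $h_j$ changes $Z_{j+1}$ by a nonzero multiple of $(1,1/\omega)$. For almost every $(h_t)_{t>j}$, the unforced solution started from this vector grows exponentially. So at most one value of $h_j$ gives polynomial growth, and that value has probability zero. ∎

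## B Proof of Theorem 11

**The objective.** The total increase of $\psi'$ is $O(\tau^2\tau^{-4}+\tau L^2\tau^{-3/2})=o(1)$. By Lemma 3, $F$ is convex and $\frac12$-smooth, with $\partial_uF=-\frac12+o(1)$ and $|\partial_sF|\le4p$.

Since $\Phi$ is convex and nondecreasing with $\Phi',\Phi''\le1$, the function $f$ is convex and $1$-Lipschitz. Its Hessian has norm at most $\|\nabla F\|^2+\frac12\le1$. Moreover, $\nabla f=\nabla F$ for $u\le u^*-5$, and every point with $u\ge u^*+5$ and $|s|\le2$ is a minimizer.

It suffices to show that, for each fixed $(\eta,x_0)$, the conclusion holds with probability $1-o(1)$ over $f$. Dominated convergence and Fubini's theorem then give, for each $\tau$, a realization with the required $\pi$-probability. Constants below may depend on $(\eta,x_0)$ but not on $\tau$.

**The clock.** Let $\bar u_t$ be the query points of NAG on $\psi$ from $a_0$, and let $t^*$ be the first time with $\bar u_t>u^*$. Summing (1) gives
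$$\bar u_{t+1}-\bar u_t=\big(\tfrac12+o(1)\big)\,\eta\,(1+t/4),$$
uniformly in $t$. So the first cell is reached at time $\Theta(\sqrt\tau)$, and $t^*=(4+o(1))T$. Successive points over the cells are at least three cells apart. The points over the long cells before time $t^*$ are the last $\Theta(L^2)$ ones.

The probability that some $\bar u_t$ lies in a seam, or within $5$ of $u^*$, is
$$O\big(\tau\cdot\tau^{-2}+L^2\tau^{-1/8}+1/\tau\big)=o(1).$$
Condition on seams and a value of $u^*$ for which this does not happen. Now $t^*$ is fixed. Since $\partial_uW=0$ off the seams, $u_t=\bar u_t$ for all $t\le t^*$, whatever the value of $b_0$.

**The second coordinate.** Before the cells, this coordinate runs NAG on $H$. By (3) it tends to zero, uniformly for initial values in $[b_0,b_0+1]$. After a time independent of $\tau$, it therefore stays where $H$ is quadratic.

Since $H'$ is piecewise linear, there is $\epsilon_0>0$, independent of $\tau$, with the following property. For $0\le\epsilon\le\epsilon_0$, until the cells are reached, the runs from $b_0+\epsilon$ and $b_0$ differ by $\epsilon$ times a fixed sequence. This sequence follows the recursion in (4) with $\nu=0$ and curvatures in $\{0,p\}$. Denote its states by $P_t$. From step $2$ on the step matrices have bounded inverses, so $\|P_t\|\ge e^{-O(\sqrt\tau)}$ on arrival at the cells.

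Over the cells, the second coordinate runs NAG on $ps^2/2$ with gradient error $o(1)$, starting from a state of size $o(1)$. The limiting step matrix has spectral radius less than $1$, so $s_t=o(1)$ through time $t^*$.

Each of these steps uses a new tile. Hence the curvatures $h_t=\partial_{ss}F(y_t)$ are i.i.d. copies of $p(1+X)$, except possibly at the first step, which may use the zero tile. Continue $P_t$ by (4) with these curvatures and $\nu=0$.

Except with probability $O(\tau\cdot\tau^{-2}+L^2\cdot L^{-3})=o(1)$, the distance from $s_t$ to the nearest breakpoint of its tile is at least $\tau^{-6}$ at all steps on fine tiles, and at least $L^{-4}$ at all steps on coarse tiles.

**Amplification.** Apply Lemma 7 from the second step over the cells, conditionally on the first. With probability $1-o(1)$,
$$R_{t^*}\le L\qquad\text{and}\qquad|P^{(2)}_{t^*}|\ge\|P_{t^*}\|/L.$$
Choose $\epsilon=1/(L^6\|P_{t^*}\|)$. The first bound gives $\|P_{t^*}\|\ge e^{\kappa t^*-O(\sqrt\tau)}$, so $\epsilon\le\min\{\epsilon_0,e^{-c\eta T}\}$ for large $\tau$. It also gives, over the cells,
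$$\epsilon\|P_t\|=O\big(L^{-5}e^{-\kappa(t^*-t)}\big).$$
This is always $o(L^{-4})$. On fine tiles it is $o(\tau^{-6})$, since there $t^*-t=\Omega(L^2)$. By induction, no breakpoint separates the query points of the runs from $x_0$ and $x_0+(0,\epsilon)$. Their difference therefore has state exactly $\epsilon P_t$ through time $t^*$. At that time their positions differ by at most $L^{-6}$, and their last increments differ by at least $\omega L^{-7}$.

**The plateau.** At time $t^*$, both query points are minimizers. Each run continues along its last increment, which has the form $(\Theta(\tau),o(1))$. The function $F$ decreases in this direction, so all later gradients of $f$ vanish. By (1), each run satisfies
$$x_t=x_{t^*}+(x_{t^*}-x_{t^*-1})\sum_{j=t^*}^{t-1}\frac{w_{t^*-1}}{w_j}.$$
For $t\ge2t^*$, the sum is at least $t^*w_{t^*-1}/w_{2t^*-1}\ge t^*/10$. For large $\tau$ we have $2t^*\le10T$. Hence, for all $t\ge10T$, the two runs are at distance at least
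$$\frac{\omega t^*}{10L^7}-L^{-6}\ge\frac{\tau}{L^8}.\qquad∎$$
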